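\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hh}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}
\newcommand{\la}{\lambda}
\newcommand{\fh}{f_{\hh}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hC}{\widehat C}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\title{Optimal Learning with Jointly Sampled Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

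\begin{document}
\maketitle

\begin{abstract}
Under source and capacity conditions with exponents $r$ and $\gamma$, Rudi and Rosasco proved that ridge regression attains the minimax rate with $O(n^{\frac{2r-1+\gamma}{2r+\gamma}}\log n)$ independent random features, drawn from a problem dependent distribution. We show that for all $1/2<r\le1$ and $0<\gamma<1$ polynomially fewer features suffice if they are sampled jointly. The sampler uses only a pool of ordinary random features and $o(n)$ unlabeled inputs. The number of features is of order $n^{\frac{2r\gamma}{2r+\gamma}}$ when $2r+\gamma>2$, gains one logarithm when $2r+\gamma=2$, and follows a different power law when $2r+\gamma<2$. In all three regimes it is optimal up to a constant, among all ways of choosing and weighting features for ridge regression without labels. In the first regime it is optimal even among networks with trained centers.
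\end{abstract}

\section{Introduction}

Many learning algorithms return a function
\begin{equation}\label{eq:model}
f(x)=\sum_{j=1}^M\beta_j\,\psi(x,\omega_j),
\end{equation}
whose width $M$ sets the cost of training, storing and evaluating it. With random features \cite{RaRe07}, the centers $\omega_j$ are drawn independently and only the coefficients are fitted. The result approximates a kernel method, and one would like to know how small $M$ can be before the accuracy of that method is lost.

For the square loss, the reference results are due to Rudi and Rosasco \cite{RR}. They showed that $O(\sqrt n\log n)$ features give excess risk $O(n^{-1/2})$ from $n$ examples. This is a special case of their Theorem~3, which involves the regularity $r\in[1/2,1]$ of the target, the capacity exponent $\gamma$ of the kernel, and a compatibility exponent $\alpha\in[\gamma,1]$ of the feature distribution. It states that the minimax rate $n^{-2r/(2r+\gamma)}$ of \cite{CDV} is attained with
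\begin{equation}\label{eq:RR}
M\asymp n^{\frac{\alpha+(1+\gamma-\alpha)(2r-1)}{2r+\gamma}}\log n .
\end{equation}
The best case is $\alpha=\gamma$, which corresponds to the leverage score distribution of Bach \cite{Bach}. The exponent is then $(2r-1+\gamma)/(2r+\gamma)$.

Later work removed the logarithm from the $\sqrt n$ result \cite{LN} and studied empirical leverage scores \cite{Li}. Feature counts of the same type were obtained for stochastic gradients \cite{Carratino}, spectral methods \cite{NM}, and misspecified or heavy tailed problems \cite{Wang26}. Under a concentration assumption on the eigenfunctions, Defilippis, Loureiro and Misiakiewicz \cite{DLM} computed exact rates, and $(2r-1+\gamma)/(2r+\gamma)$ is the true threshold in their model. So this exponent is not an artifact of the analysis. Yet it is large on easy problems: for $r=1$ it exceeds $1/2$ for every $\gamma>0$, although the effective dimension is only $n^{\gamma/(2+\gamma)}$.

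We show that much of this cost comes from independence, and we find how many features are needed without it. For $r\in(1/2,1]$ and $\gamma\in(0,1]$, let
\begin{equation}\label{eq:Mn}
c(r,\gamma)=\frac{\gamma}{2r+\gamma}\left(1+\frac{2r-1}{\min\{1,\,2r-1+\gamma\}}\right),\qquad
M_n=\begin{cases}n^{c(r,\gamma)}&\text{if }2r+\gamma\ne2,\\ n^{c(r,\gamma)}\log n&\text{if }2r+\gamma=2.\end{cases}
\end{equation}
Replacing the minimum by $\gamma$ gives the best exponent in \eqref{eq:RR}, so $c(r,\gamma)$ is strictly smaller whenever $\gamma<1$. Our main result is that a pool of the size \eqref{eq:RR} can be thinned, without labels, to $O(M_n)$ weighted features on which ordinary ridge regression attains the minimax rate. The assumptions and the regularization parameter are those of \cite{RR}, and the number of retained features does not depend on $\alpha$. We then prove a matching lower bound, including the logarithm, for every label-free choice of features and weights.

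Section~\ref{sec:setting} describes the estimator and the sampler. Section~\ref{sec:main} states the results and compares them with earlier work. The proofs are in the appendices.

\section{Ridge regression with balanced random features}\label{sec:setting}

\paragraph{Weighted random features.}
Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\rho$ on $X\times\R$ with marginal $\rho_X$. Consider a kernel
\[
K(x,x')=\int_\Omega\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega),
\]
where $\pi$ is a probability measure. Draw a \emph{pool} $\omega_1,\dots,\omega_N$ independently from $\pi$ and put $\phi(x)=N^{-1/2}(\psi(x,\omega_j))_{j\le N}$. For weights $w\in[0,\infty)^N$, let $W=\diag(w)$ and $\phi_w=W^{1/2}\phi$. Ridge regression returns
\begin{equation}\label{eq:ridge}
\widehat f_{\la,w}=\phi_w(\cdot)^\top\widehat\theta,\qquad
\widehat\theta=\mathop{\rm argmin}_{\theta}\ \frac1n\sum_{i=1}^n\big(y_i-\phi_w(x_i)^\top\theta\big)^2+\la\nor\theta^2 .
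\end{equation}
For $w=\one$ this is the estimator of \cite{RR}. If $w$ has $M$ nonzero entries, it is ridge regression on $M$ rescaled features. It has the form \eqref{eq:model} and is computed in time $O(nM^2+M^3)$.

\paragraph{Balance equations.}
Let $\tilde x_1,\dots,\tilde x_m$ be further independent inputs from $\rho_X$, and let $\hC=\frac1m\sum_i\phi(\tilde x_i)\phi(\tilde x_i)^\top$. Fix an orthonormal eigenbasis of $\hC$, ordered by decreasing eigenvalue. Let $P_J$ project onto its first $J$ vectors, with $P_J=I$ for $J\ge N$. With the convention $0/0=0$, define the scores
\begin{equation}\label{eq:scores}
q_j(J)=\frac13\left(\frac1N+\frac{(P_J)_{jj}}{J}+\frac{(\hC(I-P_J))_{jj}}{\tr(\hC(I-P_J))}\right),\qquad\text{so that }\sum_jq_j(J)\le1 .
\end{equation}
A \emph{design} $\DD$ is a nonempty finite set of pairs $(k,J)$ of positive integers. We set
\[
\size(\DD)=\sum_{(k,J)\in\DD}kJ,\qquad p_j=\sum_{(k,J)\in\DD}kJ\,q_j(J).
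\]
Borrowing a term from survey sampling \cite{DT}, we call $w$ \emph{balanced} if, for all $(k,J)\in\DD$,
\begin{equation}\label{eq:balance}
\sum_j(w_j-1)=0,\qquad \sum_j(w_j-1)q_j(J)=0,\qquad P_J(W-I)P_k=0 .
\end{equation}
These equations say that $w-\one$ lies in a subspace $V\subset\R^N$. This subspace is orthogonal to $p$ and has codimension at most $3\size(\DD)$.

\paragraph{The sampler.}
The procedure $\textsc{Thin}(V,p,M)$ starts from $w=\one$. While the number $N'$ of nonzero weights exceeds $M$, it performs the following round.
\begin{enumerate}
\item Let $A$ consist of the $\lceil N'/2\rceil$ indices in the support of $w$ with the smallest $p_jw_j$.
\item Draw a standard Gaussian vector $G\in\R^A$. Let $z$ be the Euclidean projection of $16G$ onto
\[
\Big\{z\in[-1,1]^A:\ \textstyle\sum_jz_j=0,\ \ (w_jz_j)_j\in V\Big\},
\]
where vectors are extended by zero outside $A$. Redraw until at least three quarters of the coordinates of $z$ are $\pm1$.
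\item Replace $w_j$ by $w_j(1+z_j)$ for $j\in A$.
\end{enumerate}
\emph{Balanced random features} are the output for $M=128\size(\DD)$. By Lemmas~\ref{lm:step} and~\ref{lm:thin}, there are $O(\log N)$ rounds, and each solves at most two convex quadratic programs on average. The resulting weights are nonnegative and balanced, and at most $M$ of them are nonzero.

\section{Main Results}\label{sec:main}

Let $\EE(f)=\int(f(x)-y)^2d\rho$, let $\hh$ be the reproducing kernel Hilbert space of $K$, and let $L$ be the integral operator of $K$ on $L^2=L^2(X,\rho_X)$. We use the hypotheses of \cite[Thm.~3]{RR}.

\begin{ass}\label{ass:basic}
The space $X$ is separable, $\psi$ is continuous with $|\psi|\le\kappa$ for some $\kappa\ge1$, and $|y|\le b$ almost surely. The risk $\EE$ has a minimizer $\fh$ in $\hh$.
\end{ass}

\begin{ass}\label{ass:prior}
There are $r\in(1/2,1]$ and $0<\gamma\le\alpha\le1$ such that $\fh=L^rg$ with $\nor g_{L^2}\le R$ and, for all $t>0$,
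\[
\NN(t):=\tr\big(L(L+t)^{-1}\big)\le Q^2t^{-\gamma},\qquad
\sup_\omega\nor{(L+t)^{-1/2}\psi(\cdot,\omega)}_{L^2}^2\le Ft^{-\alpha}.
\]
\end{ass}

The last inequality is no restriction, since it holds with $\alpha=1$ and $F=\kappa^2$. It affects only the size of the pool. We leave out $\gamma=0$, where $L$ has finite rank. We also leave out $r=1/2$, where Theorem~\ref{thm:all}(a) shows that the best exponent in \eqref{eq:RR} is already optimal.

\subsection{$O(M_n)$ balanced features lead to the minimax rate}

Throughout the paper,
\begin{equation}\label{eq:params}
s=2r-1,\qquad \la_n=n^{-\frac1{2r+\gamma}},\qquad D=\la_n^{-\gamma}.
\end{equation}
Let $\KK$ be the set of $k\in\{1,2,4,\dots\}$ with $k^{s+\gamma}\le D^s$. For $k\in\KK$, let $J_k$ be the least power of two with $J_k\ge D^{1+s}k^{-(s+\gamma)}$. Our design is $\DD_n=\{(k,J_k):k\in\KK\}$. Summing a geometric series gives
\begin{equation}\label{eq:size}
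\size(\DD_n)\asymp D^{1+s}\sum_{k\in\KK}k^{1-s-\gamma}\asymp M_n ,
\end{equation}
and the three regimes in \eqref{eq:Mn} correspond to the sign of $1-s-\gamma$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:basic} and~\ref{ass:prior} hold, let $\delta\in(0,1]$ and $n\ge n_0$, and suppose that
\[
c_0\,n^{\frac{\alpha+(1+\gamma-\alpha)(2r-1)}{2r+\gamma}}\log\frac{2n}\delta\le N\le n,\qquad
m\ge c_0\,n^{\frac{2r}{2r+\gamma}}\log\frac{2n}\delta .
\]
Balanced random features with design $\DD_n$ have at most $c_1M_n$ nonzero weights, and with probability at least $1-\delta$,
\[
\EE(\widehat f_{\la_n,w})-\EE(\fh)\le c_2\,n^{-\frac{2r}{2r+\gamma}}\log\frac2\delta .
\]
The same risk bound holds for every design containing $\DD_n$. The constant $c_1$ depends only on $r,\gamma$, and $c_0,c_2$ depend only on $r,\gamma,\kappa,b,R,Q,F$. The threshold $n_0$ depends on these and, polylogarithmically, on $1/\delta$.
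\end{theorem}

Both lower limits on $N$ and $m$ are $o(n)$. In particular, the unlabeled inputs can be held out from the training set at the price of a constant factor. The table compares the exponents of $n$ in the number of features. Its first two rows are the settings simulated in \cite{RR}.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$r$&$\gamma$&\cite{RR}, $\alpha=1$&\cite{RR}, $\alpha=\gamma$&Theorem~\ref{thm:upper}, any $\alpha$\\
\midrule
$11/16$&$1/8$&0.698&0.333&0.146\\
$7/8$&$1/4$&0.594&0.500&0.219\\
$1$&$1/2$&0.600&0.600&0.400\\
$1$&$1/10$&0.524&0.524&0.095\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[Unknown exponents]
Given $B\ge2$, take $N=m=n$ and the design of all pairs of powers of two with $kJ\le B$. Its size is $O(B\log B)$, and it contains $\DD_n$ whenever $B\ge2n^{c(r,\gamma)}$. So at the cost of at most one logarithm, the sampler needs only a budget $B$ and no knowledge of $r,\gamma,\alpha$.
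\end{remark}

\paragraph{Comparison with \cite{RR}.}
The number of features drops by a power of $n$ for every $\gamma<1$, and by a logarithm for $\gamma=1$. The confidence factor improves from $\log^2(1/\delta)$ to $\log(1/\delta)$. The problem dependent features of \cite[Ex.~2]{RR} require the operator $L$, whereas our sampler only evaluates features drawn from $\pi$. Selection and training together use $O(Nm+nM_n)$ feature evaluations. For the smallest admissible $N,m$ and $\gamma<1$, this is polynomially less than the $nN$ evaluations needed to train on the pool. The price is one eigendecomposition and the quadratic programs, whose running time we have not optimized.

\paragraph{Comparison with other dependent constructions.}
Quasi-Monte Carlo features reach the capacity independent rate $n^{-2r/(2r+1)}$ with $n^{1/(2r+1)}$ features, up to logarithms \cite{HSH,HH}. They require a finite dimensional $\Omega$ and regularity of $\psi$ in $\omega$, and Theorem~\ref{thm:all}(a) shows that this count is unattainable under our assumptions alone. Features have also been chosen or reweighted by Gaussian quadrature \cite{Dao}, coresets \cite{Agrawal}, spectral sparsification \cite{PD} and calibration to a prediction task \cite{Eguchi}. To our knowledge, none of these works improves the exponent in \eqref{eq:RR} under Assumptions~\ref{ass:basic} and~\ref{ass:prior}.

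The sampler builds on known ideas. Matching leading eigendirections exactly, and paying for the rest with a tail sum of eigenvalues, is the principle of kernel recombination \cite{HOL}. Projecting a Gaussian vector to obtain a partial coloring is due to Rothvoss \cite{Rothvoss}. Iterating partial colorings to sparsify is due to Reis and Rothvoss \cite{ReisRothvoss}, and linear constraints were added in \cite{JRT,LWZ}. Covariance bounds for unbiased sparsification under linear constraints appear in \cite{WL}. We need exact constraints together with tail bounds for vectors and operators that the sampler does not know, and we prove such a statement in Lemma~\ref{lm:thin}.

\subsection{Refined Results: The number of features is optimal}

A \emph{label-free rule of width $M$} chooses at most $M$ centers $\omega_j\in\Omega$ and weights $w_j\ge0$. It may use $\psi$, $\pi$, the marginal $\rho_X$, the training inputs and independent randomness. We again write $\widehat f_{\la,w}$ for ridge regression on the features $\sqrt{w_j}\,\psi(\cdot,\omega_j)$. This class contains independent sampling from any density, leverage scores, quadrature rules, and our sampler.

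\begin{theorem}\label{thm:lower}
Let $r\in(1/2,1]$, $\gamma\in(0,1]$ and $\Lambda>0$. There are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ there are $\psi,\pi$ and a finite family of distributions with a common marginal such that, for every label-free rule of width at most $cM_n$, some member of the family satisfies
\[
\mathbb P\Big(\inf_{\la>0}\EE(\widehat f_{\la,w})-\EE(\fh)\ge\Lambda\, n^{-\frac{2r}{2r+\gamma}}\Big)\ge\frac1{400}.
\]
All members satisfy Assumptions~\ref{ass:basic} and~\ref{ass:prior} with $\kappa=R=2$, $b=3$, $\alpha=1$, $F=4$, and $Q$ depending only on $r,\gamma$.
\end{theorem}

Since $\Lambda$ is arbitrary and the class of problems does not depend on it, $o(M_n)$ features cannot give the minimax rate uniformly over the class. This remains true if $\la$ is tuned by an oracle. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore determine the required width up to a constant.

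\subsection{Refined Results: Beyond ridge regression}

Finally, we allow the centers and coefficients in \eqref{eq:model} to be chosen in any way.

\begin{theorem}\label{thm:all}
(a) Let $r\in[1/2,1]$, $\gamma\in(0,1]$ and $M\ge1$. There is a problem obeying the bounds in Assumptions~\ref{ass:basic} and~\ref{ass:prior}, with $\kappa=R=Q=2$, $b=3$, $\alpha=1$ and $F=4$, on which every function \eqref{eq:model} has
\[
\EE(f)-\EE(\fh)\ge\tfrac12(2M)^{-1/\gamma}.
\]
(b) Under the hypotheses of Theorem~\ref{thm:upper}, its risk bound is attained by an estimator of the form \eqref{eq:model} with $M\le256\,n^{2r\gamma/(2r+\gamma)}$, whose centers are chosen from the pool using the labels.
\end{theorem}

The least width over all estimators is thus of order $n^{2r\gamma/(2r+\gamma)}$. For $2r+\gamma>2$ this equals $M_n$, so training the centers cannot improve on balanced features in the worst case. For $2r+\gamma\le2$, label-free ridge regression provably needs more. Part (b) is included to complete the comparison. Up to a logarithm, and given exact leverage scores, it can also be obtained by applying the approximation bound of \cite{Bach} to kernel ridge regression.

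\paragraph{Comparison with Nystr\"om.}
Nystr\"om sampling with leverage scores needs about $D$ centers \cite{RCR}. The best count in \eqref{eq:RR} is about $D^{1+s/\gamma}$, an arbitrarily large power of $D$ as $\gamma\to0$. Balanced features never need more than $O(D^2)$. By Theorem~\ref{thm:all}(a), a factor $D^s$ over Nystr\"om is unavoidable for the model \eqref{eq:model}.

\paragraph{Steps of the proof.}
The error caused by reweighting is $S(W-I)\beta$, where $S$ maps coefficients to functions and $\beta$ represents the target in the pool. The source condition makes the part of $\beta$ near the $k$-th eigendirection of squared size $k^{-s/\gamma}$. The equation $P_J(W-I)P_k=0$ costs $kJ$ features. It leaves from this part a squared error $k^{-s/\gamma}J^{1-1/\gamma}/(kJ)$, which is at most $\la_n^{2r}$ for $J=J_k$. Beyond the largest $k\in\KK$, regularization alone damps the error enough. The main technical point is that the equations involve empirical eigenvectors, while the error is measured in $L^2$. For the lower bound we build, for each $k$, a block of about $kJ_k$ features from a sign matrix that is far from the row space of every sparse matrix. Ridge regression then needs a constant fraction of all these features.

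\section{Conclusion}

For targets smoother than a generic element of the kernel space, sampling features jointly reduces the width needed by ridge regression from \eqref{eq:RR} to \eqref{eq:Mn}, and no label-free rule does better. Our lower bounds are worst case statements, and particular kernels may allow fewer features. It remains open whether the sampler can run in nearly linear time, and what the optimal width is for spectral methods when $r>1$.

\appendix

\section{Proofs}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:analytic} decomposes the bias, and Section~\ref{sec:prob} bounds the resulting terms. The theorems are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Standard inequalities are collected in Appendix~\ref{sec:conc}, and the sampler is analyzed in Appendix~\ref{sec:aux}.

\subsection{Operators and Notation}\label{sec:notation}

The symbol $\lesssim$ hides constants depending only on $r,\gamma,\kappa,b,R,Q,F$. Between operators it refers to the positive semidefinite order. Until the end of Section~\ref{sec:upper}, the hypotheses of Theorem~\ref{thm:upper} are in force, the design contains $\DD_n$, and
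\[
\la=\la_n,\qquad \tau=\la^{1+s}=D/n,\qquad \ell=\log(2/\delta),\qquad \ell_n=\log(2n/\delta).
\]
Let $k_*=\max\KK$, $J_*=J_{k_*}$ and $P=P_{J_*}$. Since $(2k_*)^{s+\gamma}>D^s$, the definitions give, for $k\in\KK$,
\begin{equation}\label{eq:arith}
k\le D\le J_k,\qquad J_*\le8D,\qquad \tau\lesssim J_k^{-1/\gamma}\le\tau k^{1+s/\gamma},\qquad \la k_*^{-1-s/\gamma}\lesssim\tau .
\end{equation}
Each of $k_*$, $D$, $n\la$ and $\la^{-s}$ grows like a positive power of $n$. We choose $n_0$ so that all four exceed a sufficiently large constant times $\ell_n$.

Define $S:\R^N\to L^2$ by $S\beta=\phi(\cdot)^\top\beta$, and let
\[
C=S^*S=\E_x[\phi(x)\phi(x)^\top],\qquad L_N=SS^*,\qquad L_w=SWS^*.
\]
We write $L_t=L+tI$, and likewise $L_{N,t}$, $L_{w,t}$, $C_t$, $\hC_t$. The canonical basis of $\R^N$ is $(e_j)$, and $\mu_i(\cdot)$ is the $i$-th largest eigenvalue, taken to be zero beyond the dimension. Put
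\[
h=L_{N,\la}^{-1}\fh,\qquad\beta=S^*h,\qquad \beta^{(k)}=(P_k-P_{k/2})\beta,\qquad\beta^\perp=(I-P_{k_*})\beta,
\]
with $P_{1/2}=0$, so that $\beta=\sum_{k\in\KK}\beta^{(k)}+\beta^\perp$.

With $\psi_\omega=\psi(\cdot,\omega)$ we have $L=\int\psi_\omega\otimes\psi_\omega\,d\pi$, and almost every $\psi_\omega$ lies in the $L^2$ closure of $\hh$ \cite[Lemmas~1 and~2]{RR}. As $\fh$ minimizes $\EE$ over this closure, almost surely every $f$ in the span of the pool satisfies
\begin{equation}\label{eq:excess}
\E[(y-\fh(x))f(x)]=0,\qquad \EE(f)-\EE(\fh)=\nor{f-\fh}_{L^2}^2 .
\end{equation}

\subsection{Analytic Result}\label{sec:analytic}

Define $T:\R^N\to\R^N\oplus L^2$ by $Tz=(\sqrt\la\,Pz,\ S(I-P)z)$, and set
\[
\xi_j=\sum_{k\in\KK}\beta_j^{(k)}\,S(I-P_{J_k})e_j,\qquad \xi_j'=\beta_j^\perp\,Te_j .
\]

\begin{lemma}\label{lm:analytic}
Let $w\ge0$ be balanced. Suppose that $\nor{S(I-P)}^2\lesssim\la$ and
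\begin{equation}\label{eq:spectral}
\tfrac12P\preceq PWP\preceq\tfrac32P,\qquad \nor{W^{1/2}(I-P)S^*}^2\lesssim\la .
\end{equation}
Then $L_{N,\la}\lesssim L_{w,\la}$ and
\[
\nor{\la L_{w,\la}^{-1}\fh}\lesssim\la\nor h+\Big\|\sum_j(w_j-1)\xi_j\Big\|+\Big\|\sum_j(w_j-1)\xi_j'\Big\| .
\]
\end{lemma}

\begin{proof}
For $f\in L^2$, the hypotheses give
\[
\nor{S^*f}\lesssim\nor{PS^*f}+\sqrt\la\nor f\lesssim\nor{W^{1/2}PS^*f}+\sqrt\la\nor f\lesssim\nor{W^{1/2}S^*f}+\sqrt\la\nor f .
\]
This is the first claim. Let $\mathcal R=\la L_{w,\la}^{-1}$. Then $\nor{\mathcal R}\le1$ and $\nor{\mathcal RS}\le\sqrt\la\nor{L_{w,\la}^{-1/2}S}\lesssim\sqrt\la$. Splitting $z=Pz+(I-P)z$, we get $\nor{\mathcal RSz}\lesssim\nor{Tz}$ for all $z$.

Since $\fh=L_{w,\la}h-S(W-I)\beta$,
\[
\mathcal R\fh=\la h-\mathcal R\sum_{k\in\KK}S(W-I)\beta^{(k)}-\mathcal RS(W-I)\beta^\perp .
\]
By \eqref{eq:balance}, $P_{J_k}(W-I)\beta^{(k)}=0$, so the sum over $k$ equals $\sum_j(w_j-1)\xi_j$. For the last term, use $T(W-I)\beta^\perp=\sum_j(w_j-1)\xi_j'$.
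\end{proof}

\subsection{Probabilistic Estimates}\label{sec:prob}

We treat in turn the pool, the unlabeled inputs, the weights and the labels. The first lemma shows that the pool inherits the source condition. The estimate \eqref{eq:interp} in its proof is the one behind \cite[Lemma~8]{RR}.

\begin{lemma}[The pool]\label{lm:pool}
With probability at least $1-2\delta$,
\[
\tfrac12L_\la\preceq L_{N,\la}\preceq\tfrac32L_\la,\qquad \nor{L_{N,\la}^{-r}\fh}\lesssim1 .
\]
In particular, $\la^2\nor h^2\lesssim\tau$ and $\nor{L_{N,\la}^{-1/2}\fh}\lesssim1$.
\end{lemma}

\begin{proof}
The hypothesis on $N$ reads $N\ge c_0\la^{-s-\gamma s-\alpha(1-s)}\ell_n$, and it implies $N\ge c_0\la^{-\alpha}\ell_n$. Let $Y=L_\la^{-1/2}(L-L_N)$. Proposition~\ref{pr:bern}(b) gives $\nor{YL_\la^{-1/2}}^2\lesssim\la^{-\alpha}\ell_n/N$. For $c_0$ large this yields the first claim.

The Hilbert--Schmidt norm of $L_\la^{-1/2}\psi_\omega\otimes\psi_\omega$ is at most $\kappa\sqrt{F\la^{-\alpha}}$, and its second moment is at most $\kappa^2\NN(\la)$. Proposition~\ref{pr:bern}(a) therefore gives $\nor Y^2\lesssim\la^{-\gamma}\ell_n/N$. By Proposition~\ref{pr:op},
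\begin{equation}\label{eq:interp}
\nor{YL_\la^{r-1}}^2\le\nor Y^{2s}\nor{YL_\la^{-1/2}}^{2(1-s)}\lesssim\la^{-\gamma s-\alpha(1-s)}\ell_n/N\lesssim\la^s .
\end{equation}
For $t\ge\la$, the resolvent identity reads
\[
L_{N,t}^{-1}\fh-L_t^{-1}\fh=(L_{N,t}^{-1}L_\la^{1/2})\,(YL_\la^{r-1})\,(L_\la^{1-r}L_t^{-1}L^r)\,g .
\]
The first factor has norm at most $\sqrt{2/t}$ and the third at most $1$. Hence
\[
\nor{L_{N,t}^{-1}\fh}^2\lesssim\nor{L_t^{-1}\fh}^2+\la^s/t .
\]
If $s=1$, take $t=\la$. If $0<s<1$, we have $a^{-2r}=c_s\int_0^\infty t^{-s}(a+t)^{-2}dt$ for all $a>0$, with $c_s$ depending only on $s$. So
\[
\nor{L_{N,\la}^{-r}\fh}^2=c_s\int_0^\infty t^{-s}\nor{L_{N,\la+t}^{-1}\fh}^2dt\lesssim\nor{L_\la^{-r}\fh}^2+\la^s\int_0^\infty\frac{t^{-s}\,dt}{\la+t}\lesssim1 .
\]
The last two claims follow from $\la I\preceq L_{N,\la}\preceq(\kappa^2+1)I$.
\end{proof}

\begin{lemma}[The unlabeled inputs]\label{lm:unlabeled}
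With probability at least $1-4\delta$, the conclusions of Lemma~\ref{lm:pool} hold, $\nor{S(I-P)}^2\lesssim\la$, and
\begin{align}
&\sum_{k\in\KK}k^{s/\gamma}\nor{\beta^{(k)}}^2+k_*^{s/\gamma}\nor{\beta^\perp}^2\lesssim1,\label{eq:decay}\\
&\nor{S(I-P_{J_k})e_j}^2\lesssim J_k^{1-1/\gamma}q_j(J_k)\qquad\text{for all }k\in\KK,\ j\le N.\label{eq:resid}
\end{align}
\end{lemma}

\begin{proof}
Condition on the pool. Apply Proposition~\ref{pr:bern}(b), with $t=\tau$ and confidence $\delta/(2n)$, to the vector $\phi(x)$ and to each of the $N$ vectors $(\phi(x),\psi(x,\omega_j))\in\R^{N+1}$. All have squared norm at most $2\kappa^2$, and $m\ge c_0\ell_n/\tau$. With probability at least $1-\delta$ we obtain $\frac12C_\tau\preceq\hC_\tau\preceq\frac32C_\tau$, and the same inequalities for the augmented covariances. Testing the latter on $(-z,N^{-1/2})$ gives
\begin{equation}\label{eq:aug}
\nor{S(e_j-z)}^2\le2\scal{e_j-z}{\hC(e_j-z)}+\tau\big(N^{-1}+\nor z^2\big)\qquad\text{for all }j\le N,\ z\in\R^N .
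\end{equation}

\emph{Eigenvalues.} From $i/2\le\NN(\mu_i(L))$ for positive eigenvalues, we get $\mu_i(L)\lesssim i^{-1/\gamma}$. As $C$ and $L_N$ have the same nonzero eigenvalues, the two operator comparisons give $\mu_i(\hC)\lesssim i^{-1/\gamma}+\la$. Since $C\preceq2\hC+\tau I$ and $J_*\ge D$,
\[
\nor{S(I-P)}^2\le2\mu_{J_*+1}(\hC)+\tau\lesssim\la .
\]

\emph{Proof of \eqref{eq:decay}.} We have $C_\la\preceq2\hC_\la$, so $\hC_\la^{-s}\preceq2^sC_\la^{-s}$ by Proposition~\ref{pr:op}. Hence
\[
\nor{\hC_\la^{-s/2}\beta}\lesssim\nor{C_\la^{-s/2}S^*h}=\nor{S^*L_{N,\la}^{-1/2}L_{N,\la}^{-r}\fh}\lesssim1 .
\]
The vector $\beta^{(k)}$ involves only eigenvectors of index $i>k/2$. For these, $\mu_i(\hC)+\la\lesssim k^{-1/\gamma}$, because $k\le D$. The same holds for $\beta^\perp$ with $k=k_*$. This proves \eqref{eq:decay}.

\emph{Proof of \eqref{eq:resid}.} Let $J=J_k$ and $t=(16Q^2/J)^{1/\gamma}$, so that $\NN(t)\le J/16$. Apply Proposition~\ref{pr:effdim} to the pool, and then, given the pool, to the unlabeled inputs. Outside an event of probability $\delta$, for all $k\in\KK$,
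\[
\tr(\hC\hC_t^{-1})\le4\NN(t)+6\ell_n\le J/2 .
\]
So at most $J$ eigenvalues of $\hC$ exceed $t$. Each of the others satisfies $\mu\le2t\mu/(\mu+t)$, whence $\tr(\hC(I-P_J))\le tJ\lesssim J^{1-1/\gamma}$. Now take $z=P_Je_j$ in \eqref{eq:aug} and use \eqref{eq:scores}:
\begin{align*}
\nor{S(I-P_J)e_j}^2&\le2(\hC(I-P_J))_{jj}+\tau\big(N^{-1}+(P_J)_{jj}\big)\\
&\le3q_j(J)\big(2\tr(\hC(I-P_J))+\tau J\big).
\end{align*}
We conclude with $\tau\lesssim J^{-1/\gamma}$ from \eqref{eq:arith}.
\end{proof}

\begin{lemma}[The weights]\label{lm:weights}
Fix a pool and unlabeled inputs for which the conclusions of Lemma~\ref{lm:unlabeled} hold. With probability at least $1-4\delta$, the output of the sampler satisfies $\sup_x\nor{\phi_w(x)}\le\kappa$ and
\begin{equation}\label{eq:good}
\tr(L_wL_{w,\la}^{-1})\lesssim D,\qquad\nor{L_{w,\la}^{-1/2}\fh}\lesssim1,\qquad\nor{\la L_{w,\la}^{-1}\fh}^2\lesssim\tau\ell .
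\end{equation}
The same bounds hold for $w=\one$.
\end{lemma}

\begin{proof}
The bound on $\phi_w$ follows from $\sum_jw_j=N$. By \eqref{eq:scores}, \eqref{eq:resid} and $J_*^{-1/\gamma}\le\la$,
\begin{equation}\label{eq:Te}
\nor{Te_j}^2\lesssim\la J_*q_j(J_*)\le\la p_j/k_* .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the range of $SP$, which has dimension at most $J_*$. Using \eqref{eq:Te} and the second balance equation,
\[
\tr(L_wL_{w,\la}^{-1})\le\tr\Pi+\la^{-1}\tr((I-\Pi)L_w)\le J_*+\la^{-1}\sum_jw_j\nor{S(I-P)e_j}^2\lesssim J_*\lesssim D .
\]
So far we have used only that $w$ is balanced. Together with Lemma~\ref{lm:pool}, this settles the case $w=\one$.

\emph{Spectral bounds.} Apply Lemma~\ref{lm:thin}(b) to $a_j=Pe_j$, and to $a_j=(c\la)^{-1/2}S(I-P)e_j$ with $c\ge1$ a constant such that $\nor{S(I-P)}^2\le c\la$. Its hypotheses hold by \eqref{eq:Te}, since $k_*/\ell_n$ is large. Thus, with probability at least $1-2\delta$, \emph{every iterate} of the sampler satisfies \eqref{eq:spectral}. On this event Lemma~\ref{lm:analytic} applies, and its first claim with Lemma~\ref{lm:pool} gives the second bound in \eqref{eq:good}. It remains to bound the two sums in Lemma~\ref{lm:analytic}.

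\emph{The first sum.} By \eqref{eq:resid} and \eqref{eq:arith},
\[
\sum_{k\in\KK}k^{-s/\gamma}\nor{S(I-P_{J_k})e_j}^2\lesssim\tau\sum_{k\in\KK}kJ_k\,q_j(J_k)\le\tau p_j .
\]
Cauchy--Schwarz then gives $\nor{\xi_j}^2\lesssim p_jb_j$, where $b_j=\tau\sum_kk^{s/\gamma}(\beta_j^{(k)})^2$. Every iterate $w'$ is balanced and $k\le J_k$, so $P_kW'P_k=P_k$. By \eqref{eq:decay},
\[
\sum_jw_j'b_j=\tau\sum_{k\in\KK}k^{s/\gamma}\nor{\beta^{(k)}}^2\lesssim\tau .
\]

\emph{The second sum.} By \eqref{eq:Te}, $\nor{\xi_j'}^2\lesssim p_jb_j'$, where $b_j'=\la(\beta_j^\perp)^2/k_*$. Since $k_*\le J_*$, we have $\beta^\perp=P\beta^\perp+(I-P)S^*h$. For every iterate $w'$ satisfying \eqref{eq:spectral},
\[
\sum_jw_j'b_j'\lesssim\frac\la{k_*}\big(\nor{\beta^\perp}^2+\la\nor h^2\big)\lesssim\frac\la{k_*}\big(k_*^{-s/\gamma}+\la^s\big)\lesssim\tau,
\]
by \eqref{eq:decay}, Lemma~\ref{lm:pool} and \eqref{eq:arith}.

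By Lemma~\ref{lm:thin}(a), both sums have squared norm $\lesssim\tau\ell$ outside a further event of probability $2\delta$. Since $\la^2\nor h^2\lesssim\tau$, the last bound in \eqref{eq:good} follows.
\end{proof}

The remaining step is the usual analysis of ridge regression \cite{CDV}.

\begin{lemma}[The labels]\label{lm:labels}
Fix a pool and weights satisfying \eqref{eq:excess} and the conclusions of Lemma~\ref{lm:weights}. With probability at least $1-2\delta$ over the training set, $\nor{\widehat f_{\la,w}-\fh}^2\lesssim\tau\ell$ and $\nor{\widehat\theta}\lesssim1$.
\end{lemma}

\begin{proof}
Let $S_w=SW^{1/2}$ and $\Sigma=S_w^*S_w$. Let $\widehat\Sigma=\frac1n\sum_i\phi_w(x_i)\phi_w(x_i)^\top$ and $\theta_\la=\Sigma_\la^{-1}S_w^*\fh$. Then
\[
\fh-S_w\theta_\la=\la L_{w,\la}^{-1}\fh,\qquad\nor{\theta_\la}\le\nor{L_{w,\la}^{-1/2}\fh}\lesssim1 .
\]
Put $\zeta_i=\Sigma_\la^{-1/2}\phi_w(x_i)(y_i-\phi_w(x_i)^\top\theta_\la)$ and $\bar\zeta=\frac1n\sum_i\zeta_i$. By \eqref{eq:excess}, $\E\zeta_i=\la\Sigma_\la^{-1/2}\theta_\la$. The normal equations then give
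\[
\widehat\theta-\theta_\la=\widehat\Sigma_\la^{-1}\Sigma_\la^{1/2}(\bar\zeta-\E\bar\zeta).
\]
The residuals are bounded by $b+\kappa\nor{\theta_\la}\lesssim1$. Hence $\nor{\zeta_i}\lesssim\la^{-1/2}$ and $\E\nor{\zeta_i}^2\lesssim\tr(\Sigma\Sigma_\la^{-1})\lesssim D$. As $n\la/\ell_n$ is large, Proposition~\ref{pr:bern} shows that with probability at least $1-2\delta$ we have $\widehat\Sigma_\la\succeq\frac12\Sigma_\la$ and
\[
\nor{\Sigma_\la^{1/2}(\widehat\theta-\theta_\la)}^2\le4\nor{\bar\zeta-\E\bar\zeta}^2\lesssim\frac{\ell^2}{n^2\la}+\frac{D\ell}n\lesssim\tau\ell .
\]
The left side equals $\nor{S_w(\widehat\theta-\theta_\la)}^2+\la\nor{\widehat\theta-\theta_\la}^2$. Both claims follow, using \eqref{eq:good} and $\tau\ell/\la=\la^s\ell\le1$.
\end{proof}

\subsection{Proof of the Upper Bounds}\label{sec:upper}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
The number of features is at most $128\size(\DD_n)$, which is $O(M_n)$ by \eqref{eq:size}. The training set is independent of the pool, the unlabeled inputs and the sampler. So Lemmas~\ref{lm:unlabeled}, \ref{lm:weights} and~\ref{lm:labels}, with \eqref{eq:excess}, give excess risk $\lesssim\tau\ell$ with probability at least $1-10\delta$. Replace $\delta$ by $\delta/10$ and adjust the constants.
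\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:all}(b)]
Let $\widehat\theta$ solve \eqref{eq:ridge} with $w=\one$. On the events of Lemmas~\ref{lm:unlabeled} and~\ref{lm:labels}, $\nor{S\widehat\theta-\fh}^2\lesssim\tau\ell$ and $\nor{\widehat\theta}\lesssim1$. Let $J=J_1\le2D^{2r}$, let $p_j=Jq_j(J)$, and let
\[
V=\Big\{v\in\R^N:\ P_J\diag(v)\widehat\theta=0,\ \ \textstyle\sum_jv_jp_j=\sum_jv_j\widehat\theta_j^2=0\Big\}.
\]
This subspace has codimension at most $J+2$. Draw $w$ from $\textsc{Thin}(V,p,128J)$ and output $SW\widehat\theta$. Then
\[
SW\widehat\theta-S\widehat\theta=\sum_j(w_j-1)\,\widehat\theta_j\,S(I-P_J)e_j .
\]
By \eqref{eq:resid} and $J^{-1/\gamma}\le\tau$, we have $\nor{\widehat\theta_jS(I-P_J)e_j}^2\lesssim p_j\tau\widehat\theta_j^2$. All iterates satisfy $\sum_jw_j'\widehat\theta_j^2=\nor{\widehat\theta}^2\lesssim1$. So Lemma~\ref{lm:thin}(a) bounds the squared norm of the sum by a constant times $\tau\ell$, with probability at least $1-\delta$. Conclude by \eqref{eq:excess} and by rescaling $\delta$.
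\end{proof}

\subsection{Proof of the Lower Bounds}\label{sec:lower}

Let $x$ be uniform on $\{\pm1\}^d$. Its coordinates are orthonormal in $L^2$, so we identify linear functions with vectors in $\R^d$. Labels are $y=f(x)+\varepsilon$, where $\varepsilon$ is an independent random sign.

A \emph{block} is given by integers $k\le J$, a matrix $H\in\{\pm1\}^{k\times J}$ and a number $\nu\in(0,1]$. It uses its own coordinate functions $u_1,\dots,u_k,v_1,\dots,v_J$. Put $a=\nu k^{-1/\gamma}$ and $\eta=(J/k)^{(1-1/\gamma)/2}\le1$. The block contains the $kJ$ features
\[
\psi_{ij}=u_i+\eta H_{ij}v_j,
\]
each with probability $a/J$. Any probability not assigned to a block goes to the zero feature. On the span of the block,
\begin{equation}\label{eq:block}
L=\frac aJ\sum_{i,j}\psi_{ij}\otimes\psi_{ij}\preceq2\nu k^{-1/\gamma}\sum_iu_i\otimes u_i+2\nu J^{-1/\gamma}\sum_jv_j\otimes v_j\preceq2aI .
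\end{equation}
Its $k$ \emph{targets} are
\begin{equation}\label{eq:targets}
f_i=a^{r-1}Lu_i=a^ru_i+\sigma\sum_jH_{ij}v_j,\qquad\sigma=\frac{a^r\eta}J,\qquad J\sigma^2=\nu^{2r}(k^{s+\gamma}J)^{-1/\gamma}.
\end{equation}
We have $f_i=L^rg_i$ with $\nor{g_i}=a^{r-1}\nor{L^{1-r}u_i}\le2$. Also $|\psi_{ij}|\le2$, $|f_i|\le2$ and $|y|\le3$. When the target is $f_i$, we have $\fh=f_i$, and the excess risk of any $f$ is $\nor{f-f_i}^2$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:all}(a)]
Take one block with $k=\nu=1$, $J=2M$ and any $H$. By \eqref{eq:block} and $\mu/(\mu+t)\le(\mu/t)^\gamma$, we have $\NN(t)\le4t^{-\gamma}$. A combination of $M$ features has coefficient zero on at least $M$ of the $v_j$. Its squared distance from $f_1$ is thus at least $M\sigma^2=\frac12(2M)^{-1/\gamma}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Keep $\tau=D/n=D^{-(1+s)/\gamma}$; the ridge parameter $\la$ is now free. If $s+\gamma>1$, then $M_n=D^{1+s}$, and Theorem~\ref{thm:all}(a) with $M=\lfloor cM_n\rfloor$ gives excess risk at least $\frac12(2c)^{-1/\gamma}\tau$. This is at least $\Lambda\tau$ for small $c$. So assume $s+\gamma\le1$, which forces $\gamma<1$.

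\emph{The problem.} Let $\epsilon=10^{-3}$, and let $\theta\in(0,\epsilon]$ be chosen below. Let $\KK'$ be the set of powers of two with $k\ge1/\epsilon$ and $k^{s+\gamma}\le\theta^2D^s$. For $k\in\KK'$ put
\[
J_k'=\lceil\theta D^{1+s}k^{-(s+\gamma)}\rceil,\qquad\text{so that}\quad k\le D\le\theta J_k' .
\]
Take one block for each $k\in\KK'$, with $J=J_k'$, with $H$ from Lemma~\ref{lm:rigid}, and with $\nu=1-2^{1-1/\gamma}$. The total probability is $\nu\sum_kk^{1-1/\gamma}\le1$.

By \eqref{eq:block}, $\NN(t)$ is at most the sum of $\min\{e,\,2e^{1-1/\gamma}/t\}$ over the values $e=k$ and $e=J_k'$. Both sequences are geometric up to a factor of two, with ratios $2$ and $2^{-(s+\gamma)}$. Splitting the sums at $e=t^{-\gamma}$ gives $\NN(t)\le Q^2t^{-\gamma}$, with $Q$ depending only on $r,\gamma$.

The set $\KK'$ is $\KK$ with a bounded number of elements removed from each end. So, as in \eqref{eq:size}, there is $c=c(\theta,r,\gamma)>0$ such that for large $n$,
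\begin{equation}\label{eq:budget}
cM_n\le\frac\epsilon2\sum_{k\in\KK'}kJ_k' .
\end{equation}
The family consists of all targets of all blocks. We draw one at random, independently of everything else: first a block, with probability proportional to $kJ_k'$, and then a uniform index $i\le k$. The inputs, the noise and the weights of the rule do not depend on this choice. It suffices to bound the probability in the theorem on average over the target.

\emph{The normal equations.} Let $\widehat\Sigma=\frac1n\sum_tx_tx_t^\top$ and $\zeta=\frac1n\sum_t\varepsilon_tx_t$. Let $w_{lj}$ be the total weight that the rule puts on the feature $\psi_{lj}$ of the chosen block, and set
\[
Z=(w_{lj}H_{lj})\in\R^{k\times J},\qquad d_j=\eta^2\sum_lw_{lj}.
\]
Fix any $\la>0$ and let $\Delta=\widehat f_{\la,w}-f_i$. If $L_w$ is the weighted sum of $\psi\otimes\psi$ over the selected features, the normal equations give $\la\widehat f_{\la,w}=L_w(\zeta-\widehat\Sigma\Delta)$. Writing a subscript $j$ for the coordinate along $v_j$, we obtain
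\begin{equation}\label{eq:normal}
\la(\sigma H_{ij}+\Delta_j)=z_j+d_j\zeta_j-d_j(\widehat\Sigma\Delta)_j,\qquad j\le J,
\end{equation}
for some vector $z$ in the row space of $Z$.

\emph{Four events.} None of the following events involves $\la$.
\begin{enumerate}
\item $\frac12I\preceq\widehat\Sigma\preceq2I$. Since $d=O(D^{1+s})=O(n^{2/3})$, the matrix Chernoff bound \cite{Tropp} gives this probability at least $1/2$ for large $n$.

\item $Z$ has at most $\epsilon kJ$ nonzero entries. Given the inputs and weights, this has probability at least $1/2$ over the block, by \eqref{eq:budget} and Markov's inequality.

\item Let $\mathcal T$ be a set of $\lceil J/16\rceil$ columns with the largest $d_j$. Let $\mathcal Y\subset\R^{\mathcal T}$ be spanned by the $2k$ vectors $(H_{lj}/d_j)_{j\in\mathcal T}$ and $(Z_{lj}/d_j)_{j\in\mathcal T}$, with $\mathcal Y=\{0\}$ if some $d_j$ vanishes on $\mathcal T$. The event is
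\[
\operatorname{dist}(\zeta_{\mathcal T},\mathcal Y)^2\ge J/(128n).
\]
Condition on the inputs, the weights and the block, with event 1 in force. The left side is $\nor{\Pi\zeta}^2$ for a fixed projection $\Pi$ of rank at least $J/16-2k\ge J/32$. Its mean is $\tr(\Pi\widehat\Sigma)/n\ge J/(64n)$. As $\Pi\zeta$ is a Rademacher sum, $\E\nor{\Pi\zeta}^4\le3(\E\nor{\Pi\zeta}^2)^2$. The Paley--Zygmund inequality gives probability at least $1/12$ over the noise.

\item Let $\widetilde Z$ be $Z$ with the extra row $(d_j\zeta_j)_j$. The event is that every $\tilde z$ in the row space of $\widetilde Z$ has $H_{ij}\tilde z_j\le0$ for at least $J/8$ columns. Under event 2, $\widetilde Z$ has at most $\epsilon kJ+J\le2\epsilon kJ$ nonzero entries, and it does not depend on $i$. By Lemma~\ref{lm:rigid}, the probability over $i$ is at least $1/8$.
\end{enumerate}
All four hold with probability at least $1/384$. Assume that they do, and consider two cases.

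\emph{Case 1: $d_j\ge\la$ for all $j\in\mathcal T$.} Divide \eqref{eq:normal} by $d_j$. This shows that $\zeta_{\mathcal T}$ differs from an element of $\mathcal Y$ by the vector $(\la\Delta_j/d_j+(\widehat\Sigma\Delta)_j)_{j\in\mathcal T}$, whose norm is at most $3\nor\Delta$. Hence
\[
\nor\Delta^2\ge\frac{J}{1152\,n}\ge\frac\tau{1152\,\theta}.
\]

\emph{Case 2: $d_j<\la$ for some $j\in\mathcal T$.} Then at most $J/16$ columns have $d_j\ge\la$. The vector $\tilde z_j=(z_j+d_j\zeta_j)/\la$ lies in the row space of $\widetilde Z$. So there are at least $J/16$ columns with both $d_j<\la$ and $H_{ij}\tilde z_j\le0$. On each of them, \eqref{eq:normal} gives
\[
\sigma\le|\sigma H_{ij}-\tilde z_j|\le|\Delta_j|+|(\widehat\Sigma\Delta)_j| .
\]
Summing squares, and using \eqref{eq:targets} with $k^{s+\gamma}J\le2\theta D^{1+s}$,
\[
\nor\Delta^2\ge\frac{J\sigma^2}{144}\ge\frac{\nu^{2r}(2\theta)^{-1/\gamma}}{144}\,\tau .
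\]

Choose $\theta$, depending only on $\Lambda,r,\gamma$, so that both bounds are at least $\Lambda\tau$. On the four events the conclusion then holds for all $\la>0$ simultaneously.
\end{proof}

\section{Concentration and Operator Inequalities}\label{sec:conc}

In Propositions~\ref{pr:bern} and~\ref{pr:effdim}, $v,v_1,\dots,v_n$ are i.i.d.\ in a separable Hilbert space, with $\nor v\le\kappa$. We put $\Sigma=\E\,v\otimes v$ and $\widehat\Sigma=\frac1n\sum_iv_i\otimes v_i$, and $c$ is an absolute constant.

\begin{proposition}[Bernstein inequalities]\label{pr:bern}
Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] With $u=\log(2/\delta)$,
\[
\Big\|\frac1n\sum_iv_i-\E v\Big\|\le c\Big(\frac{\kappa u}n+\sqrt{\frac{u\,\E\nor v^2}n}\Big).
\]
\item[(b)] Let $t>0$, $B\ge1$ and $\scal v{\Sigma_t^{-1}v}\le B$ almost surely. With $u=\log(8(1+\kappa^2/t)/\delta)$,
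\[
\nor{\Sigma_t^{-1/2}(\Sigma-\widehat\Sigma)\Sigma_t^{-1/2}}\le c\Big(\frac{Bu}n+\sqrt{\frac{Bu}n}\Big).
\]
\end{itemize}
\end{proposition}

These are \cite[Props.~2 and~6]{RR}; the second rests on \cite{Tropp,Minsker}. The restriction $t\le\nor\Sigma$ made there is removed by appending to $v$ an independent symmetric coordinate $\pm\sqrt t$.

\begin{proposition}[Effective dimension]\label{pr:effdim}
For $t,u>0$, with probability at least $1-e^{-u}$,
\[
\tr(\widehat\Sigma\widehat\Sigma_t^{-1})\le2\tr(\Sigma\Sigma_t^{-1})+2u .
\]
\end{proposition}

\begin{proof}
Call the left side $Z$, and let $Z_i$ be its value when the $i$-th summand of $\widehat\Sigma$ is deleted. With $a_i=v_i/\sqrt n$ and $B_i=\widehat\Sigma_t-a_i\otimes a_i\succeq tI$, the Sherman--Morrison formula gives
\[
0\le Z-Z_i=\frac{t\scal{a_i}{B_i^{-2}a_i}}{1+\scal{a_i}{B_i^{-1}a_i}}\le\scal{a_i}{\widehat\Sigma_t^{-1}a_i}\le1 .
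\]
Summing gives $\sum_i(Z-Z_i)\le Z$, so $Z$ is self-bounding. Such variables satisfy $Z\le\E Z+\sqrt{2u\,\E Z}+2u/3$ with probability at least $1-e^{-u}$ \cite[Thm.~6.12]{BLM}. Finally, $\E Z\le\tr(\Sigma\Sigma_t^{-1})$ by concavity.
\end{proof}

\begin{proposition}[Gaussian inequalities]\label{pr:gauss}
Let $G,G'$ be independent standard Gaussian vectors in $\R^d$.
\begin{itemize}
\item[(a)] If $\Gamma:\R^d\to\R^d$ is Lipschitz and $\Phi\ge0$ is convex, then
\[
\E\Phi(\Gamma(G)-\E\Gamma(G))\le\E\Phi(2\,\Gamma'(G)G').
\]
\item[(b)] For symmetric matrices $B_j$, $\ \E\tr\exp(\sum_jG_jB_j)\le\tr\exp(\frac12\sum_jB_j^2)$.
\end{itemize}
\end{proposition}

Part (a) is the Maurey--Pisier inequality \cite[Thm.~2.2]{Pisier}, with its constant rounded up to $2$. Part (b) is \cite[Lemmas~3.4 and~4.3]{Tropp}.

\begin{proposition}[Operator inequalities]\label{pr:op}
Let $\theta\in[0,1]$. For bounded operators $Y$ and $A\succeq0$, we have $\nor{YA^\theta}\le\nor Y^{1-\theta}\nor{YA}^\theta$. If $0\preceq A\preceq B$ and $A$ is invertible, then $B^{-\theta}\preceq A^{-\theta}$.
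\end{proposition}

The first statement is \cite[Prop.~9]{RR}. The second is the L\"owner--Heinz inequality.

\section{Auxiliary Results}\label{sec:aux}

The first two lemmas analyze one round of the sampler and then the whole procedure. The third supplies the sign matrices for Theorem~\ref{thm:lower}.

\begin{lemma}[One round]\label{lm:step}
Let $U\subset\{z\in\R^d:\sum_jz_j=0\}$ be a subspace of codimension at most $d/16$ in $\R^d$. Let $\Gamma(x)$ be the projection of $16x$ onto $U\cap[-1,1]^d$. With probability at least $1/2$, at least $3d/4$ coordinates of $\Gamma(G)$ are $\pm1$. If $z$ has the law of $\Gamma(G)$ conditioned on this event, then at least $d/4$ coordinates of $z$ equal $-1$, and
\begin{equation}\label{eq:convex}
\E\Phi(z)\le\E\Phi(64G)\qquad\text{for every convex }\Phi\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The map $\Gamma$ is odd, Lipschitz and piecewise affine. Near almost every point, projection onto a polytope agrees with projection onto the affine hull of the smallest face containing the image. So almost everywhere, $\Gamma'(x)$ is $16$ times the orthogonal projection onto
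\[
U_x=\{u\in U:\ u_j=0\text{ whenever }|\Gamma(x)_j|=1\}.
\]
Gaussian integration by parts gives
\[
16\,\E\dim U_G=\E\scal G{\Gamma(G)}\le\E\nor G_1\le d .
\]
The number $d_0$ of coordinates of $\Gamma(G)$ in $(-1,1)$ is at most $\dim U_G+d/16$. Hence $\E d_0\le d/8$, and $d_0\le d/4$ with probability at least $1/2$.

Let $d_\pm$ count the coordinates equal to $\pm1$. The coordinates sum to zero, so $d_+\le d_-+d_0$. Thus $d\le2d_-+2d_0$, and $d_0\le d/4$ implies $d_-\ge d/4$.

For an orthogonal projection $\Pi$, Jensen's inequality gives $\E\Phi(32\,\Pi G')\le\E\Phi(32G')$. Since $\E\Gamma(G)=0$, Proposition~\ref{pr:gauss}(a) yields $\E\Phi(\Gamma(G))\le\E\Phi(32G)$. The conditioning event is symmetric. So the conditional mean of $\Phi(\Gamma(G))$ is at least $\Phi(0)$, both on the event and on its complement. Therefore
\[
\E\Phi(\Gamma(G))\ge\tfrac12\E\Phi(z)+\tfrac12\Phi(0)\ge\E\Phi(z/2).
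\]
Replacing $\Phi$ by $\Phi(2\,\cdot)$ proves \eqref{eq:convex}.
\end{proof}

\begin{lemma}[The sampler]\label{lm:thin}
Let $p\in(0,\infty)^N$ with $\sum_jp_j\le M$. Let $V$ be orthogonal to $p$, with codimension at most $M/32-1$. Then $\textsc{Thin}(V,p,M)$ stops after $O(\log N)$ rounds, and every iterate $w'$ satisfies $w'\ge0$ and $w'-\one\in V$. Let $w$ be the output. For an absolute constant $c_*$, the following hold for fixed vectors in any Hilbert space.
\begin{itemize}
\item[(a)] Suppose $\nor{\xi_j}^2\le p_jb_j$, and let $B>0$. With probability at least $1-\delta$, either some iterate has $\sum_jw_j'b_j>B$, or
\[
\Big\|\sum_j(w_j-1)\xi_j\Big\|^2\le c_*B\log\frac2\delta .
\]
\item[(b)] Suppose $\sum_ja_j\otimes a_j\preceq I$ and $\nor{a_j}^2\le p_j/(c_*\log(2N/\delta))$. With probability at least $1-\delta$, every iterate satisfies $\nor{\sum_j(w_j'-1)a_j\otimes a_j}\le1/2$.
\end{itemize}
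\end{lemma}

\begin{proof}
In each round $|A|\ge M/2$, and the linear constraints on $z$ have codimension at most $M/32\le|A|/16$. So Lemma~\ref{lm:step} applies, and the support shrinks by a factor of at least $\vartheta=8/7$. Nonnegativity and $w'-\one\in V$ are preserved by construction.

Give a round the label $t\ge0$ if it starts with support size $N'\in(M\vartheta^t,M\vartheta^{t+1}]$. Labels strictly decrease, so each occurs at most once. We have $\sum_jp_jw_j'=\sum_jp_j\le M$. For each $j\in A$, at least $N'/2$ indices have a value $p_iw_i'\ge p_jw_j'$. Hence, in round $t$,
\begin{equation}\label{eq:small}
p_jw_j'\le2M/N'\le2\vartheta^{-t}\qquad(j\in A).
\end{equation}

We record two consequences of \eqref{eq:convex}, with $c$ denoting absolute constants. If $\sum_j\nor{y_j}^2\le v$, diagonalization and Jensen's inequality give $\E\exp(\nor{\sum_jG_jy_j}^2/(4v))\le\sqrt2$. By \eqref{eq:convex} and Markov's inequality,
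\begin{equation}\label{eq:vec}
\mathbb P\Big(\Big\|\sum_jz_jy_j\Big\|^2>cv\log\frac2{\delta'}\Big)\le\delta' .
\end{equation}
Next, let $B_j$ be symmetric matrices of order at most $N$ with $\nor{\sum_jB_j^2}\le v$. The function $z\mapsto\tr\exp(\theta\sum_jz_jB_j)$ is convex for every real $\theta$. So \eqref{eq:convex}, Proposition~\ref{pr:gauss}(b) and Chernoff's method give
\begin{equation}\label{eq:mat}
\mathbb P\Big(\Big\|\sum_jz_jB_j\Big\|^2>cv\log\frac{2N}{\delta'}\Big)\le\delta' .
\end{equation}
We apply these in round $t$, conditionally on the past, with $\delta'=2^{-t-1}\delta$. The failure probabilities sum to at most $\delta$.

(a) Round $t$ adds $\sum_{j\in A}z_jw_j'\xi_j$ to the sum. If $\sum_jw_j'b_j\le B$ at its start, then \eqref{eq:small} gives $\sum_{j\in A}\nor{w_j'\xi_j}^2\le2\vartheta^{-t}B$. Suppose that this holds in all rounds and that no failure in \eqref{eq:vec} occurs. Then the norms of the increments sum to at most
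\[
c\sum_{t\ge0}\sqrt{\vartheta^{-t}B\,(t+\log(2/\delta))}\le c\sqrt{B\log(2/\delta)} .
\]

(b) The $a_j$ span a space of dimension at most $N$. Let $\varepsilon=1/(c_*\log(2N/\delta))$ and $B_j=w_j'\,a_j\otimes a_j$. If the claimed bound holds at the start of round $t$, then by \eqref{eq:small},
\[
\sum_{j\in A}B_j^2\preceq2\varepsilon\vartheta^{-t}\sum_jw_j'\,a_j\otimes a_j\preceq3\varepsilon\vartheta^{-t}I .
\]
Unless \eqref{eq:mat} fails, the increment has norm at most $c\sqrt{\varepsilon\vartheta^{-t}(t+\log(2N/\delta))}$. These numbers sum over $t\ge0$ to at most $c/\sqrt{c_*}$, which is at most $1/2$ for $c_*$ large. The claim follows by induction over the rounds.
\end{proof}

The last lemma is a form of matrix rigidity \cite{Valiant}, obtained by the classical count of sign patterns.

\begin{lemma}[A rigid sign matrix]\label{lm:rigid}
Let $\epsilon=10^{-3}$ and $1\le k\le\epsilon J$. There is $H\in\{\pm1\}^{k\times J}$ with the following property. For every $Z\in\R^{(k+1)\times J}$ with at most $2\epsilon kJ$ nonzero entries, there are at least $k/8$ indices $i$ such that every $z$ in the row space of $Z$ has $H_{ij}z_j\le0$ for at least $J/8$ columns $j$.
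\end{lemma}

\begin{proof}
Let $q=kJ$. By Warren's theorem \cite{Warren}, in the form that allows zeros \cite{Alon}, $q$ polynomials of degree at most two in $v\le q$ real variables have at most $(16eq/v)^v$ sign patterns in $\{-1,0,1\}^q$.

Consider the matrices $BZ$, with $B\in\R^{k\times(k+1)}$ and $Z$ as in the statement. There are at most $(e/(2\epsilon))^{2\epsilon q}$ supports for $Z$. For each support, the entries of $BZ$ are quadratic in at most $k(k+1)+2\epsilon q\le4\epsilon q$ variables. The total number of sign patterns is therefore at most $(4e/\epsilon)^{6\epsilon q}\le e^{0.06q}$.

Let $H$ be uniformly random. For a fixed pattern $(\chi_{ij})$, Hoeffding's inequality shows that fewer than $q/4$ entries have $H_{ij}\chi_{ij}\le0$ with probability at most $e^{-q/8}$. By a union bound, some $H$ has at least $q/4$ such entries against every $BZ$.

Suppose that, for this $H$ and some $Z$, fewer than $k/8$ indices had the stated property. For each other index, choose a vector in the row space of $Z$ with fewer than $J/8$ disagreements, and use zero for the remaining rows. This gives a matrix $BZ$ with fewer than $q/8+q/8$ disagreements, a contradiction.
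\end{proof}

\end{document}
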